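\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Existence and Non-existence of Stable Bilateral Exchanges\\ in Partially Exclusive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show how far exclusivity can be relaxed in the theorem of Mani, Ozdaglar and Pentland on stable exchanges of two divisible goods in a bipartite network. Each actor has a quota on her number of partners. A \emph{lollipop} is a cycle together with a path, possibly of length zero, from a non-exclusive actor on the cycle to an actor with a finite quota. If this last actor has as many neighbors outside the lollipop as her quota, we construct positive link capacities and quasi-linear, strictly convex, strongly monotone preferences for which no outcome is pair-wise stable. If there is no lollipop, then for all capacities and all continuous, convex, strongly monotone preferences there is a pair-wise stable outcome that no coalition can strictly improve. Thus the absence of lollipops characterizes the networks in which existence is guaranteed and survives the attachment of leaves. Among quotas that are uniform on each side, only full exclusivity and no restriction guarantee existence in every network. The same two extremes are the only possibilities in any given 3-connected network whose actors are each exclusive or unrestricted.
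\end{abstract}

\section{Introduction}

This paper identifies the obstruction to stable exchange when the actors in a bipartite network may have more than one partner. Mani, Ozdaglar and Pentland \cite{MOP} prove that pair-wise stable exchanges of two goods exist when preferences are continuous, strictly convex and strongly monotone and every actor has at most one partner. They view this as an extension of general equilibrium, in which the number of partners is unrestricted. We keep their goods, preferences and link capacities and give each actor her own quota of partners. Existence holds at both extremes, but it can fail between them, even with six actors and no income effects. The cause is a subgraph that we call a lollipop: a cycle with a path from one of its non-exclusive actors to an actor with a finite quota. Theorem~\ref{thm:no} constructs a game with no pair-wise stable outcome on every network that contains a lollipop, provided that the last actor of the path has enough other neighbors to fill her quota. The cycle and the path may have any length, and the other quotas are arbitrary. Theorem~\ref{thm:yes} shows that without a lollipop there is always a pair-wise stable outcome, and even one that no coalition can strictly improve. This strictly extends \cite{MOP}, and when leaves may be attached to the network it cannot be extended further. In a 3-connected network, for example, one unrestricted actor among exclusive actors is enough to lose the guarantee of existence, and so is one exclusive actor among unrestricted ones.

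The exclusive case belongs to the theory of assignment markets \cite{SS,Quinzii,DG,AJM}. The unrestricted case is close to the concave matching model of Hatfield and Kominers \cite{HK}. When payoffs are transferable and additive over partnerships, arbitrary quotas are harmless \cite{Sotomayor}. Here they are not, because an actor values the total of her exchanges. Other existence theorems assume that trades are substitutes \cite{KC,FJJT}, which convexity over two goods does not imply. The maximal domain theorem of Gul and Stacchetti \cite{GS} produces markets without competitive equilibria, but with transfers this is weaker than having no pair-wise stable outcome. The closest structural results allow arbitrary valuations. Bando and Hirai \cite{BH} show that acyclicity characterizes the structures of joint ventures that guarantee stable outcomes, and Huang \cite{Huang} gives a sufficient condition for many-to-one markets that excludes certain odd cycles in a hypergraph. With two goods and convex preferences, cycles alone do no harm, and what matters is the position of the quotas relative to them. Our existence proof uses three known ideas. We remove income effects by fixing utility levels, as in \cite{DKM,BEJKT}. We round an equilibrium in lotteries, as in \cite{NV}. We also use the pattern of substitutes and complements in network flows found by Gale and Politof \cite{GP}. We prove the versions that we need.

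The paper is organized as follows. Section 2 presents the model and describes networks without lollipops. Section 3 defines the game and section 4 the solution concept. Section 5 constructs the games without stable outcomes, section 6 proves existence, and section 7 combines the two results.

\section{Model}

We first describe the network and the quotas, and then the exchanges.

\subsection{Network}

A {\bf network} is a finite simple bipartite graph $G=(N,E)$, whose two sides are the {\bf buyers} and the {\bf sellers}, together with a {\bf quota} $q_i\in\{1,2,\dots\}\cup\{\infty\}$ for each actor $i$. An actor is {\bf exclusive} if $q_i=1$ and {\bf free} if $q_i=\infty$. The links of an exclusive actor are negatively connected in the sense of Cook and Emerson \cite{CE}.

\begin{defn}
A {\bf lollipop} consists of a cycle $C$, an actor $v$ on $C$ with $q_v\ge2$, and a path from $v$ to an actor $w$ with $q_w<\infty$ that meets $C$ only in $v$. We call $v$ the {\bf base}, the path the {\bf stick} and $w$ the {\bf tip}. The stick may have length zero, in which case $w=v$.
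\end{defn}

A {\bf cluster} is a connected component of the subgraph induced by the free actors. A {\bf port} of a cluster is a link with exactly one end in it. The other end is the {\bf outer end} of the port.

\begin{proposition}\label{prop:structure}
Suppose that $G$ is connected, has no lollipop, and has an actor who is not free. Then every actor on a cycle is free or exclusive. If a cluster $H$ meets a cycle of $G$, then $H$ is a tree, the outer ends of its ports are exclusive, and either all its ports have the same outer end or it has exactly two ports.
\end{proposition}

\begin{proof}
The first claim holds because there is no lollipop with a stick of length zero.

Every cycle $C$ that meets $H$ contains every outer end $w$ of $H$. Otherwise a shortest path through $H$ from $C\cap H$ to $w$ would be a stick, since $w$ is not free. The cluster has at least one port, so no cycle lies inside $H$, and $H$ is a tree. The outer ends lie on a cycle and are not free, so they are exclusive.

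If two ports have the same outer end $w$, they lie on a cycle inside $H\cup\{w\}$, so $w$ is the only outer end. Suppose instead that different ports have different outer ends. A cycle that meets $H$ contains a path outside $H$ between two outer ends. Take such a path with no outer end in its interior, and close it through two ports and $H$. The resulting cycle contains just two outer ends, so $H$ has just two ports.
\end{proof}

\subsection{Bilateral Exchanges}

There are two goods, $X$ and $Y$. Actor $i$ holds $M_i>0$ units of her {\bf own good}, which is $X$ for a buyer and $Y$ for a seller. She has a continuous, quasi-concave and nondecreasing utility function $\pi_i:\R_+^2\to\R$. It is {\bf strongly monotone} if it is strictly increasing in each good. Each link $e$ has a {\bf capacity} $W_e\ge0$.

An {\bf exchange} on $e$ is a pair $t_e=(x_e,y_e)\ge0$ with $x_e+y_e\le W_e$. The buyer gives $x_e$ units of $X$ and the seller gives $y_e$ units of $Y$. The {\bf volume} of the exchange is $x_e+y_e$. The link is {\bf active} if the volume is positive and {\bf idle} otherwise. Given exchanges $t=(t_e)_{e\in E}$, the bundle of actor $i$ is
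\[
c_i(t)=\Big(M_i-\sum_{e\ni i}x_e,\ \sum_{e\ni i}y_e\Big)\ \text{ for a buyer},\qquad
c_i(t)=\Big(\sum_{e\ni i}x_e,\ M_i-\sum_{e\ni i}y_e\Big)\ \text{ for a seller}.
\]
We call $t$ an {\bf outcome} if every actor $i$ has $c_i(t)\ge0$ and at most $q_i$ active links. Her {\bf payoff} is $\pi_i(c_i(t))-\pi_i(c_i(0))$.

\section{Network Exchange Game}

A {\bf game} on $G$ is a choice of endowments, capacities and utility functions. Actor $i$ proposes exchanges to at most $q_i$ neighbors, and an exchange takes place when both ends propose it. With all quotas equal to one, this is the game of \cite{MOP}. We work directly with the resulting outcomes.

Let $t$ be an outcome and $S\subseteq N$ a nonempty coalition. A link is {\bf inner} if both its ends are in $S$ and a {\bf boundary} link if exactly one is. A {\bf deviation} of $S$ from $t$ is an outcome $t'$ with $t'_e\in\{t_e,0\}$ on boundary links and $t'_e=t_e$ on links disjoint from $S$. Thus the members choose any exchanges among themselves, and keep or break each of their other exchanges. Breaking an exchange never makes an outsider's bundle negative. The coalition {\bf blocks} $t$ if some deviation makes all its members strictly better off.

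\section{Solution Concept}

The following definition is that of \cite{MOP} when all quotas are one.

\begin{defn}
An outcome is {\bf pair-wise stable} if no single actor blocks it and no two neighbors have a deviation that makes one strictly better off and the other at least as well off.
\end{defn}

We call an outcome {\bf unblocked} if no single actor and no pair of neighbors blocks it. Every pair-wise stable outcome is unblocked.

\begin{Lemma}\label{lem:weak}
If all utility functions are strongly monotone, every unblocked outcome is pair-wise stable.
\end{Lemma}

\begin{proof}
Suppose that a deviation of neighbors $i,j$ makes $i$ strictly better off and $j$ no worse off. If $j$ gives nothing to $i$ in the deviation, then $i$ does at least as well with this link broken, so she blocks alone. Otherwise let $j$ give slightly less. Then both gain strictly.
\end{proof}

\begin{Lemma}\label{lem:slack}
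If $S$ blocks $t$, then some subset of $S$ blocks $t$ by a deviation in which every member retains a positive amount of her own good.
\end{Lemma}

\begin{proof}
Replace $S$ by a minimal blocking subset. If $S$ has one member, she gains only by recovering a positive amount of her own good. Otherwise every member gives a positive amount on some inner link. Indeed, if $i$ gave nothing, the others would do at least as well by breaking their links with $i$, and would block without her. Now multiply all inner exchanges by $1-\varepsilon$ for a small $\varepsilon>0$.
\end{proof}

We will use Lemma~\ref{lem:slack} to pass to limits. Suppose that $t^k\to t$ and that $t'$ is a deviation from $t$ as in the lemma. To {\bf apply $t'$ to $t^k$} is to use $t'_e$ on inner links, to keep $t^k_e$ on boundary links with $t'_e\ne0$, and to break the other boundary links. This respects the quotas. The members' bundles converge to their bundles under $t'$, and they are nonnegative for large $k$.

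\section{Non-existence of Pair-wise Stable Outcomes}

\begin{Theorem}\label{thm:no}
Suppose that $G$ contains a lollipop whose tip $w$ has at least $q_w$ neighbors outside the lollipop. Then there is a game on $G$ with no pair-wise stable outcome. All its capacities are positive, and all its utility functions are continuous, strictly quasi-concave, strongly monotone and quasi-linear in the same good.
\end{Theorem}

The smallest case shows the idea. A buyer $v$ wants two units of $Y$ and values each at $4$. She shares two sellers, who have one unit each, with a buyer who wants one unit and values it at $5$. She can also buy two units from an exclusive supplier, whose other customer would pay $6$ for them. If $v$ uses the supplier, the two sellers have a spare unit, its price collapses, and $v$ leaves the supplier. If she does not, her demand for a second unit drives their price up until she prefers the supplier. The proof must also exclude every way of splitting the units and pricing the parts.

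By symmetry we assume that the base $v$ is a buyer, and we call $X$ money. Fix $q_w$ neighbors of $w$ outside the lollipop and call them her {\bf outside partners}. We first construct a game with no unblocked outcome and with utilities $\pi_i(c)=c_1+f_i(c_2)$, where each $f_i$ is concave and nondecreasing. We perturb it in section~\ref{sec:perturb}.

The construction has a parameter $\Lambda\ge0$, fixed below. The {\bf net payment} in an exchange $(x,y)$ is $\bar x=x-\Lambda y$. The links of the lollipop and those between $w$ and her outside partners have capacity $W=2\Lambda+20$. All other links have capacity zero. Every buyer holds $|N|W$ units of money, so her budget never binds. Unless we say otherwise, a seller holds one unit and an actor has $f_i=0$. Every new exchange proposed below has at most two units of $Y$ and a net payment of at most $11$, so it is within the capacity.

Suppose, for a contradiction, that $t$ is an unblocked outcome. All payoffs are then nonnegative. When we say that an actor buys at a given price, she adds an arbitrarily small premium to make the seller strictly better off.

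\subsection{The cycle}

Write the cycle as $v,j_1,i_1,j_2,\dots,i_{n-1},j_n$, where $n\ge2$. Each seller $j_h$ holds one unit, and
\[
f_v(y)=4\min\{y,2\}+\Lambda y,\qquad f_{i_h}(y)=5\min\{y,1\}+\Lambda y,\qquad f_{j_h}(y)=\Lambda y .
\]
The payoff $r_h$ of $j_h$ is the sum of the net payments she receives. Let $R=\max_h r_h\ge0$. Let $P$ be the total net payment of $v$ on her two cycle links, and $Q\le2$ the total quantity of $Y$ she receives on them. We write $z^+=\max\{z,0\}$.

\begin{Lemma}\label{lem:cycle}
We have $R+5(Q-1)^+\le P\le8$, and hence $4Q-P\le4-R$. The base can buy the whole unit of either $j_1$ or $j_n$ at net price $R$.
\end{Lemma}

\begin{proof}
Let $\kappa_h$ be $5$ minus the payoff of $i_h$. It equals her net payments plus five times her shortfall from one unit. We have $\kappa_h\le\min\{r_h,r_{h+1}\}$. Otherwise $i_h$ and one of her two sellers would break their other links and trade one unit at a net price between that seller's payoff and $\kappa_h$.

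The $n-1$ buyers $i_h$ receive at most $n-Q$ units, so their total shortfall is at least $(Q-1)^+$. Adding up the net payments gives
\[
\sum_{h=1}^n r_h\le P+\sum_{h=1}^{n-1}\kappa_h-5(Q-1)^+ .
\]
Fix a seller with payoff $R$, and compare each $\kappa_h$ with the payoff of the neighbor of $i_h$ that is farther from this seller along the path $j_1,\dots,j_n$. This gives $\sum\kappa_h\le\sum r_h-R$, which proves the lower bound on $P$. If $P>8$, then $v$ gains by breaking both cycle links. The last claim holds because $r_1,r_n\le R$ and the seller can break her other link.
\end{proof}

\subsection{A stick of positive length}

Let the stick be $v=v_0,v_1,\dots,v_d=w$ with $d\ge1$, and take $\Lambda=0$. Put $a_h=4+h/d$. For $0<h<d$, a seller $v_h$ ($h$ odd) holds two units and has $f=0$, and a buyer $v_h$ ($h$ even) has $f(y)=a_h\min\{y,2\}$. The tip is as follows.
\begin{itemize}
\item If $d$ is odd, $w$ is a seller who holds $|N|W$ units and has $f_w=0$. Each outside partner is a buyer with $f(y)=3\min\{y,2\}$.
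\item If $d$ is even, $w$ is a buyer with $f_w(y)=5y$. Each outside partner is a seller who holds two units and has $f(y)=3y$.
\end{itemize}
Let $e_h$ be the link between $v_{h-1}$ and $v_h$, and $(x_h,y_h)$ the exchange on it.

\begin{Lemma}\label{lem:stick}
For every odd $h\le d$, one of the following holds.
\begin{enumerate}
\item[(A)] $x_h\ge6$.
\item[(B)] The link $e_h$ is idle, and $v_h$ gains by selling two units on it at any price above $6$, after breaking some other links if necessary.
\end{enumerate}
\end{Lemma}

\begin{proof}
We use downward induction on $h$. For odd $h$, the buyer $v_{h-1}$ does not gain by breaking $e_h$, so
\begin{equation}\label{eq:ir}
x_h\le a_{h-1}y_h .
\end{equation}
Note also that if $e_d$ is active, then $w$ has an idle outside partner, by her quota.

Case 1: $h=d$. If $e_d$ is active and $x_d<6$, then $w$ breaks it and sells two units to an idle outside partner at a price between $x_d$ and $6$. So (A) holds if $e_d$ is active. If $e_d$ is idle, $w$ can make room for it by breaking at most one link with an outside partner, who pays her at most $6$. So (B) holds.

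Case 2: $h=d-1$. Here $w$ is a buyer whose payoff is additive over her links. A link with an outside partner gives her at most $4$, and she can get $4$ from an idle outside partner.

Suppose that $e_d$ is idle. If $x_h<6$, then $w$ breaks at most one link and buys both units of $v_h$ at a price between $x_h$ and $6$. So (A) holds.

Suppose that $e_d$ is active. Then $5y_d-x_d\ge4$, and so $x_d\le6$. We also have $x_h+x_d\ge x_d+5(2-y_d)$. Otherwise $v_h$ would break $e_h$ and sell both units to $w$ at a price between these two numbers. Since $y_h\le2-y_d$, we get $x_h\ge5y_h$. By \eqref{eq:ir} and $a_{h-1}<5$, the link $e_h$ is idle. The payoff of $v_h$ is then $x_d\le6$, so (B) holds.

Case 3: $h\le d-2$. Let $\kappa$ be $2a_{h+1}$ minus the payoff of $v_{h+1}$, that is,
\[
\kappa=x_{h+1}+x_{h+2}+a_{h+1}(2-y_{h+1}-y_{h+2})^+ .
\]
The actors $v_h$ and $v_{h+1}$ can break their other links and trade two units, so $\kappa\le x_h+x_{h+1}$. If (A) holds for $h+2$, this gives $x_h\ge x_{h+2}\ge6$. If (B) holds for $h+2$, it gives
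\[
x_h\ge a_{h+1}(2-y_{h+1})\ge a_{h+1}y_h ,
\]
so $e_h$ is idle by \eqref{eq:ir}. Moreover $\kappa\le6$, because $v_{h+1}$ can break $e_{h+1}$ and buy two units from $v_{h+2}$ at price $6$. The payoff of $v_h$ is $x_{h+1}\le\kappa\le6$, so (B) holds for $h$.
\end{proof}

We apply Lemma~\ref{lem:stick} with $h=1$. Under (A), the payoff of $v$ is at most $8-6-P\le2-R$. By breaking all her links and buying the unit of $j_1$ she gets $4-R$. So $v$ and $j_1$ block.

Under (B), the payoff of $v$ is $4Q-P\le4-R$. It is at least $2$, because she could instead buy two units from $v_1$ at price $6$. Hence one of her two cycle exchanges, say the exchange $(x,y)$ with $j_n$, has $4y-x\ge1$. Here $y\le1$. She keeps it and buys the whole unit of $j_1$, which her quota allows. Her payoff becomes $4(1+y)-x-R\ge5-R$. So $v$ and $j_1$ block again, a contradiction.

\subsection{A stick of length zero}

Now $w=v$ and $2\le q=q_v<\infty$. Take $\Lambda=120q$ and $\eta=1/(80q)$. One outside partner, $\ell$, holds two units and has $f_\ell(y)=(\Lambda+3)y$. The other $q-1$ are {\bf small sellers}, who hold $\eta$ units each and have $f=0$. Let $(x_\ell,y_\ell)$ be the exchange with $\ell$, and put
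\[
B=4\min\{Q+y_\ell,2\}-P-\bar x_\ell,\qquad U=B+\sum_{e\text{ to a small seller}}(\Lambda y_e-x_e).
\]
Each term of the sum is at most $\Lambda\eta=3/2$, and $v$ can get $3/2$ from an idle small seller. In every outcome, the payoff of $v$ lies between $U$ and $U+4q\eta=U+1/20$. So it suffices to find a purchase that raises $U$ by at least $1/10$.

Case 1: the link with $\ell$ is active. The payoff of $\ell$ is nonnegative, so $\bar x_\ell\ge3y_\ell$. Since $4\min\{z,2\}\le3z+2$, we get $B\le2+3Q-P$.
\begin{itemize}
\item If $Q\le3/5$, then $B\le19/5-R$. The base breaks her links with $\ell$ and with the cycle and buys the unit of $j_1$. This makes $B=4-R$, a gain of at least $1/5$.
\item If $Q>3/5$, a cycle link is active, so some small seller is idle. The base replaces $\ell$ by this seller. This raises $U$ by $4Q-P+3/2-B\ge Q-1/2>1/10$.
\end{itemize}

Case 2: the link with $\ell$ is idle. Then $B=4Q-P\le4-R$. If neither cycle link of $v$ is active, then $P=R=0$ and $v$ has at most $q-1$ partners. She gains $4$ by buying the unit of $j_1$.

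So assume that a cycle link of $v$ is active. Replacing her cycle links by two units from $\ell$ at net price $6$ would make $B=2$. We may therefore assume that $B>19/10$, and so $R<21/10$.
\begin{itemize}
\item If exactly one cycle link is active, then $Q\le1$. The base buys the unit of her other cycle neighbor, breaking with one small seller if necessary. This raises $U$ by at least $4-R-3/2>2/5$.
\item If both are active, one of them has $4y-\bar x\ge B/2>9/10$. She keeps it and buys the whole unit on the other link. The new value of $B$ exceeds $4-R+9/10$.
\end{itemize}
In every case $t$ is blocked, a contradiction.

\subsection{Strictly convex preferences}\label{sec:perturb}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
In the game just constructed, replace each $f_i(y)$ by $f_i(y)+\sqrt y/k$ and each zero capacity by $1/k$. The new game has all the properties in the statement. Suppose that it has an unblocked outcome $t^k$ for infinitely many $k$. A subsequence converges to an outcome $t$ of the original game, and $t$ is blocked by an actor or a pair of neighbors. Take a deviation $t'$ from Lemma~\ref{lem:slack} and apply it to $t^k$. For large $k$ this is a deviation in the $k$th game. The utility functions converge uniformly on bounded sets, so it makes its members strictly better off, a contradiction. Hence for large $k$ no outcome is unblocked, and so none is pair-wise stable.
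\end{proof}

\section{Existence of Pair-wise Stable Outcomes}

We now show that lollipops are the only obstruction. We take the volume of an exchange as the traded commodity and give each possible volume on each link its own price. These prices can always clear the market in lotteries. The absence of lollipops lets us remove the lotteries.

\subsection{Rounding volumes}

In this subsection each link $e$ has a set of volumes $\{0,1,\dots,K_e\}$, and each actor $i$ has a concave function $V_i:\R\to\R$. A {\bf plan} of $i$ assigns volumes $s_e$ to her links, at most $q_i$ of them positive. Its total is $\sigma_i=\sum_{e\ni i}s_e$. Lotteries $(\mu_i)_{i\in N}$ over plans are {\bf consistent} if the two ends of each link induce the same distribution of its volume.

Orient every link from the seller to the buyer. Let $H$ be a cluster that is a tree, and write $o(e)$ for the outer end of a port $e$. For volumes $s$ on the links that meet $H$, and for a set $T$ of ports, define
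\[
F_H(s)=\sum_{i\in H}V_i(\sigma_i)+\sum_{\text{ports }e}V_{o(e)}(s_e),\qquad
\Phi_H(T)=\max\{F_H(s): s_e=0\text{ for all ports }e\notin T\}.
\]

\begin{proposition}\label{prop:ports}
\begin{enumerate}
\item If all ports point into $H$, or all point out of $H$, then for every set $T$ of ports,
\[
\Phi_H(T)-\Phi_H(\emptyset)\le\sum_{e\in T}\big(\Phi_H(\{e\})-\Phi_H(\emptyset)\big).
\]
\item If a port $e$ points into $H$ and a port $e'$ points out of $H$, then
\[
\Phi_H(\{e,e'\})+\Phi_H(\emptyset)\ge\Phi_H(\{e\})+\Phi_H(\{e'\}).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Give each port its own copy of its outer end. We obtain a tree on which $s$ is a flow, and $F_H$ is a sum of concave functions of the net inflows at the vertices.

For integer flows $s,s'$, decompose $s-s'$ into unit flows along paths. Each path follows the direction of $s-s'$ on every link, and runs from a vertex where $s-s'$ has negative net inflow to one where it has positive net inflow. Let $g$ be the sum of any subfamily of these paths. On every link, $s'+g$ and $s-g$ lie between $s$ and $s'$ and have the same sum as they do. The same is true of the net inflows at every vertex. By concavity,
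\[
F_H(s'+g)+F_H(s-g)\ge F_H(s)+F_H(s').
\]
Suppose that on the ports, $s-s'$ flows only into $H$ or only out of $H$. Then no path uses two ports. If $g$ is the sum of the paths through a port $e$, then $s'+g$ and $s-g$ agree on the ports with $s'$ and $s$, except that the volumes on $e$ are swapped.

For claim 1, take $e\in T$, let $s$ be optimal for $T$ and let $s'$ be optimal for $\emptyset$. We get $\Phi_H(\{e\})+\Phi_H(T\setminus\{e\})\ge\Phi_H(T)+\Phi_H(\emptyset)$, and the claim follows by induction. For claim 2, let $s$ be optimal for $\{e\}$ and $s'$ optimal for $\{e'\}$.
\end{proof}

We need two standard facts.

\emph{Gluing.} Suppose that random vectors are attached to the nodes of a tree, and that adjacent nodes share one coordinate, on whose distribution they agree. Then the vectors have a joint distribution in which the shared coordinates are equal. To obtain it, root the tree and sample each vector conditionally on the coordinate shared with its parent.

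\emph{Rounding.} Let $A$ be a matrix with entries $0,\pm1$ that has at most one $+1$ and at most one $-1$ in each column. For every real vector $\lambda$ there is a random integer vector $z$ with mean $\lambda$ such that every coordinate of $z$ and of $Az$ is the floor or the ceiling of its mean. Indeed, $A$ is totally unimodular, so these floor and ceiling bounds define a polytope with integer vertices \cite{HoffmanKruskal}, and it contains $\lambda$.

By Jensen's inequality for the piecewise linear interpolation, an integer random variable supported on the floor and ceiling of its mean maximizes the expectation of every concave function among integer random variables with that mean.

\begin{proposition}\label{prop:round}
If $G$ has no lollipop and the lotteries $(\mu_i)$ are consistent, then there are volumes $(s_e)_{e\in E}$ that respect all quotas and satisfy
\[
\sum_{i\in N}V_i(\sigma_i(s))\ge\sum_{i\in N}\Ex_{\mu_i}V_i(\sigma_i).
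\]
\end{proposition}

\begin{proof}
We may assume that $G$ is connected and that $V_i(0)=0$ for all $i$. It suffices to find random volumes that respect the quotas and satisfy the inequality in expectation. If all actors are free, round the mean volumes, taking for $A$ the incidence matrix of the oriented network. Each $\sigma_i$ keeps its mean and is the floor or ceiling of it, so we are done.

Otherwise Proposition~\ref{prop:structure} applies. For the rest of the proof, ``cluster'' means a cluster that meets a cycle, and ``port'' means a port of such a cluster. Let $Z$ be the set of actors who are neither exclusive nor in a cluster. They lie on no cycle, so all their links are bridges. Contracting each component of $G-Z$ to a point therefore gives a tree. The actors in $Z$ keep their lotteries. By gluing, it suffices to find, for each component $D$ of $G-Z$, random volumes on the links that meet $D$ such that:
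\begin{itemize}
\item the quotas in $D$ are respected;
\item the links to $Z$ keep their volume distributions;
\item the expectation of $\sum_{i\in D}V_i(\sigma_i)$ is at least its value under the $\mu_i$.
\end{itemize}

The component $D$ consists of exclusive actors and clusters, and every link to $Z$ has an exclusive end in $D$. Let $L$ be the set of links with an exclusive end in $D$. For $e\in L$, let $\lambda_e$ be the probability that $e$ has positive volume under the given lotteries. In every plan of an exclusive actor, $V_i(\sigma_i)=\sum_{e\ni i}V_i(s_e)$. Thus $\sum_{i\in D}V_i(\sigma_i)$ splits into the functions $F_H$ of the clusters and terms that each depend on one non-port link of $L$. Gluing the lotteries inside a cluster $H$ shows that its contribution under the $\mu_i$ is at most $\Ex\,\Phi_H(T_H)$, where $T_H$ is a random set that contains each port $e$ with probability $\lambda_e$.

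Form the matrix $A$ with a column for each link of $L$ and a row for each exclusive actor and each cluster of $D$. A link has entry $+1$ in the row containing its buyer and $-1$ in the row containing its seller, whenever these rows exist. Rounding $\lambda$ gives a random set $J\subseteq L$ that contains $e$ with probability $\lambda_e$. An exclusive actor $i$ has $\sum_{e\ni i}\lambda_e\le1$, so she meets at most one link of $J$.

On a non-port link in $J$, draw the volume from its given distribution conditioned on being positive. On the other non-port links of $L$, use volume zero. These links keep their distributions and hence their contributions. For a cluster $H$, let $J_H$ be the set of its ports in $J$, and use volumes that attain $\Phi_H(J_H)$. The quotas are respected, and it remains to show that $\Ex\,\Phi_H(J_H)\ge\Ex\,\Phi_H(T_H)$.

If all ports of $H$ have the same outer end, they point the same way and $|J_H|\le1$. So the inequality in claim 1 of Proposition~\ref{prop:ports} is an equality for $J_H$ and is valid for $T_H$. Its right-hand side has the same expectation for both sets.

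Otherwise $H$ has two ports. For a set $T$ of ports, let $\nu(T)$ be the number of its ports that point into $H$ minus the number that point out. Let $\alpha,\beta\in\{0,1\}$ indicate whether the two ports are in $T$. Then $\Phi_H$ is an affine function of $(\alpha,\beta)$ plus $\gamma\alpha\beta$ for some constant $\gamma$. If the ports point the same way, then $\gamma\le0$ by Proposition~\ref{prop:ports} and $\nu^2=\alpha+\beta+2\alpha\beta$. If not, then $\gamma\ge0$ and $\nu^2=\alpha+\beta-2\alpha\beta$. In both cases $\Phi_H$ is an affine function minus $|\gamma|\nu^2/2$. The affine part and $\nu$ have the same means under $J_H$ and $T_H$, and $\nu(J_H)$ is the floor or ceiling of its mean. The inequality follows.
\end{proof}

\subsection{The existence theorem}

\begin{Theorem}\label{thm:yes}
Suppose that $G$ has no lollipop. Then every game on $G$ with continuous, quasi-concave and strongly monotone utility functions has an outcome that no coalition blocks. This outcome is pair-wise stable.
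\end{Theorem}

\begin{proof}
After an increasing transformation, each $\pi_i$ takes values in $[-1,0)$. Write $\one=(1,1)$ and fix a positive integer $k$.

\emph{Step 1: extending the utilities.} For $c\in\R^2$ define
\[
\pi_i^k(c)=\max\big\{u:\ c-(u/k)\one\in\R_+^2\ \text{ and }\ \pi_i(c-(u/k)\one)\ge u\big\}.
\]
The numbers $u$ in this set form an interval $(-\infty,u^*]$ with $u^*<0$. The upper level set of $\pi_i^k$ at $u$ is that of $\pi_i$ translated by $(u/k)\one$. So $\pi_i^k$ is quasi-concave and nondecreasing. It is continuous, because $\pi_i^k(c-\varepsilon\one)\ge\pi_i^k(c)-k\varepsilon$ for $\varepsilon>0$. By strong monotonicity of $\pi_i$, it increases strictly when both coordinates increase. The definition also gives the following two properties.
\begin{enumerate}
\item[(i)] $\pi_i^k\ge\pi_i$ on $\R_+^2$.
\item[(ii)] If $c^k\to c$ as $k\to\infty$ and $\pi_i^k(c^k)\ge-1$, then $c\in\R_+^2$ and $\limsup\pi_i^k(c^k)\le\pi_i(c)$.
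\end{enumerate}
For (ii), put $u_k=\pi_i^k(c^k)$. The points $c^k-(u_k/k)\one$ lie in $\R_+^2$, converge to $c$, and have utility at least $u_k$ under $\pi_i$.

\emph{Step 2: an equilibrium in lotteries.} Allow on each link $e$ the volumes that are multiples of $1/k$ in $[0,W_e]$. A price list $p$ assigns a number $p_e(s)\in[-1,s+1]$ to each link $e$ and each allowed volume $s>0$, and has $p_e(0)=0$. Volume $s$ stands for the exchange $x_e=p_e(s)$, $y_e=s-p_e(s)$, whose entries may for now be negative.

Under a plan $s$, actor $i$ pays the amount $m_i(s)$ of $X$. This is $\sum_{e\ni i}p_e(s_e)$ for a buyer and the negative of that sum for a seller. Her bundle is
\[
\omega_i(\sigma_i)-m_i(s)\one,\qquad\text{where }\omega_i(\sigma)=(M_i,\sigma)\text{ for a buyer and }\omega_i(\sigma)=(0,M_i-\sigma)\text{ for a seller.}
\]
A plan is optimal if it maximizes $\pi_i^k$ of this bundle. A seller's optimal plan never contains an exchange with $x_e<0$, and a buyer's never contains one with $y_e<0$. In either case, dropping the exchange would increase both of her goods.

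For lotteries $\mu=(\mu_i)$ and $s>0$, let $\zeta_{e,s}(\mu)$ be the probability that the buyer of $e$ chooses volume $s$ on $e$, minus the probability that its seller does. Map $(p,\mu)$ to the set of pairs $(p',\mu')$ in which $p'$ is the projection of $p+\zeta(\mu)$ onto the box of price lists and each $\mu_i'$ is supported on plans optimal at $p$. This correspondence has a closed graph and nonempty convex values on a compact convex set. By Kakutani's theorem it has a fixed point $(p,\mu)$.

At the fixed point, $\zeta_{e,s}>0$ would force $p_e(s)=s+1$, a price at which the buyer never chooses $s$. Likewise $\zeta_{e,s}<0$ would force $p_e(s)=-1$, a price at which the seller never chooses $s$. So $\zeta=0$ and the lotteries are consistent.

\emph{Step 3: removing the lotteries.} Let $u_i$ be the optimal utility of $i$ at $p$, and define
\[
V_i(\sigma)=\max\{m:\ \pi_i^k(\omega_i(\sigma)-m\one)\ge u_i\}.
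\]
The upper level set at $u_i$ is nonempty, closed, convex, closed upwards and bounded below. So $V_i$ is finite and concave. The bundle $\omega_i(\sigma)-m\one$ has utility greater than $u_i$ exactly when $m<V_i(\sigma)$, and equal to $u_i$ exactly when $m=V_i(\sigma)$. Thus every plan satisfies
\begin{equation}\label{eq:dual}
V_i(\sigma_i)\le m_i(s),\quad\text{with equality exactly when the plan is optimal.}
\end{equation}
By consistency, $\sum_i\Ex_{\mu_i}V_i=\sum_i\Ex_{\mu_i}m_i=0$. Proposition~\ref{prop:round}, with volumes measured in units of $1/k$, gives volumes $s$ that respect the quotas and have $\sum_iV_i(\sigma_i(s))\ge0$. Since $\sum_im_i(s)=0$, equality holds in \eqref{eq:dual} for every actor. Let $t^k$ be the corresponding exchanges. They are optimal for both ends of every link, so they are nonnegative, and they respect the capacities.

No coalition $S$ can raise the utilities $\pi_i^k$ of all its members by a deviation from $t^k$ with allowed volumes. To see this, let $s'$ be the new volumes and $m_i'$ the amount of $X$ that member $i$ actually pays. A strict gain means that $m_i'<V_i(\sigma_i(s'))\le m_i(s')$. But $\sum_{i\in S}m_i'=\sum_{i\in S}m_i(s')$, because payments on inner links cancel in both sums and payments on boundary links are at list prices.

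\emph{Step 4: the limit.} Let $k\to\infty$ along a subsequence on which $t^k\to t$. The zero plan is always available, so $\pi_i^k(c_i(t^k))\ge-1$ by (i). By (ii), $t$ is an outcome.

Suppose that some coalition blocks $t$, and take a deviation $t'$ from Lemma~\ref{lem:slack}. Apply it to $t^k$, scaling each inner exchange down to the nearest allowed volume. The resulting bundle $\hat c_i^k$ of a member $i$ converges to $c_i(t')$ and is nonnegative for large $k$. By (i) and (ii),
\[
\liminf\pi_i^k(\hat c_i^k)\ge\pi_i(c_i(t'))>\pi_i(c_i(t))\ge\limsup\pi_i^k(c_i(t^k)).
\]
For large $k$ this contradicts Step 3. So no coalition blocks $t$, and $t$ is pair-wise stable by Lemma~\ref{lem:weak}.
\end{proof}

Theorem~\ref{thm:yes} covers the exclusive networks of \cite{MOP}, the networks in which everyone is free, and forests with arbitrary quotas. It also covers every network in which each non-exclusive actor is free and has at most two neighbors, such as a cycle with any mixture of exclusive and free actors.

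\section{Networks that Guarantee Pair-wise Stability}

We say that a network {\bf guarantees stability} if every game on it with continuous, strictly quasi-concave and strongly monotone utility functions has a pair-wise stable outcome. To {\bf attach a leaf} is to add a free actor whose only neighbor is an existing actor. A leaf represents a private trading opportunity of that neighbor.

\begin{corollary}\label{cor:char}
A network $G$ has no lollipop if and only if $G$ and every network obtained from it by attaching leaves guarantee stability.
\end{corollary}

\begin{proof}
Attaching leaves creates no lollipop, so Theorem~\ref{thm:yes} gives one direction. If there is a lollipop, attach $q_w$ leaves to its tip and apply Theorem~\ref{thm:no}.
\end{proof}

\begin{corollary}
Let $a,b\in\{1,2,\dots\}\cup\{\infty\}$. All networks in which every buyer has quota $a$ and every seller has quota $b$ guarantee stability if and only if $a=b=1$ or $a=b=\infty$.
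\end{corollary}

\begin{proof}
In these two cases there is no lollipop. In every other case, one side has quota at least two and the other side has a finite quota $q$. Take a 4-cycle with a base on the first side, a stick of length one, and $q$ further neighbors of the tip. Theorem~\ref{thm:no} applies.
\end{proof}

In well-connected networks of exclusive and free actors, no leaves need to be added.

\begin{corollary}\label{cor:three}
Let $G$ be 3-connected, and let each actor be exclusive or free. Then $G$ guarantees stability if and only if all actors are exclusive or all are free.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:yes}. If both kinds of actor occur, some free actor $v$ has an exclusive neighbor $w$. By Theorem~\ref{thm:no}, it suffices to find a cycle through $v$ that avoids $w$ and one neighbor of $w$.

The graph $G-w$ is 2-connected, so it has a cycle $C$ through $v$. We are done unless $C$ contains all neighbors of $w$. In that case orient $C$, and let $\ell$ be the first neighbor of $w$ after $v$. Let $I$ be the set of actors strictly between $v$ and $\ell$. It is nonempty because $G$ is bipartite, and it contains no neighbor of $w$.

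The graph $G-\{v,\ell\}$ is connected. Take in it a shortest path from $I$ to $(C\cup\{w\})\setminus(I\cup\{v,\ell\})$. The interior of this path avoids $C$ and $w$. The path cannot end at $w$, because all neighbors of $w$ lie on $C$ and none lies in $I$. So it ends on $C$. Follow $C$ from $v$ to the start of the path, follow the path, and then continue forwards along $C$ to $v$. This cycle avoids $w$ and $\ell$.
\end{proof}

\section{Conclusion}

For exchanges of two goods under continuous, strictly convex and strongly monotone preferences, exclusivity can be relaxed as long as no lollipop is formed. When leaves may be attached, it can be relaxed no further. Some condition on the neighbors of the tip is necessary. A cycle in which every quota is two contains a lollipop, but its quotas never bind, so it guarantees stability. Beyond Corollary~\ref{cor:three}, we have not classified the fixed networks that contain lollipops but in which no tip has enough outside neighbors.

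\end{document}
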